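\documentclass[conference, onecolumn, compsoc, 11pt]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amsthm}

\theoremstyle{plain}
\newtheorem{ppt}{Property}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}

\begin{document}

\title{Tolerance Sets the Delay Exponent of\\ P2P Streaming with Bypass Repair}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\normalfont
A server streams at rate $R\in[C/2,C]$ to $n$ peers, each of which has upload capacity $C$ and at most $\Delta\geq5$ neighbors. Starting from the steady state, an adversary removes any set of pairwise non-adjacent peers. Each link into a departed peer is then extended to one of the peers it was feeding (bypass repair), and every survivor must still receive a fraction $1-\tau$ of the stream. Bojja Venkatakrishnan and Viswanath introduced the tolerance $\tau$ and obtained a delay of about $\log_2 n+2(1-\tau)R/(C-R)$, with a converse for $\tau=0$. We ask whether tolerance can change the order of the second term, and not only its coefficient.

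It can, and it does so in jumps. For fixed $\Delta$ and $\tau<1$, the optimal delay is $\Theta(\log n+\min\{n,R/(C-R)\}^{1/(j+1)})$, where $j$ is the largest integer with $1-(1-1/\Delta)^j\leq\tau$. The construction is explicit and uses a fixed local repair rule. The converse holds even if the bypasses are chosen centrally after the departures, and even if the server applies an erasure code. We also allow peers to leave in connected blocks of any fixed size $K$. For $\Delta\geq8$ the same upper bound then holds with $1/\Delta$ replaced by $1/\lfloor\Delta/4\rfloor$, so its exponent does not depend on $K$.
\end{abstract}

\section{Introduction} \label{sec:intro}

A peer-to-peer (P2P) streaming system relies on its $n$ viewers to relay a live stream that the server could not deliver alone. If each viewer uploads at rate $C$, a stream of rate $R$ leaves $C-R$ per peer to spare. Without churn this spare capacity is not needed, since the stream can be cut into substreams and sent down several trees of logarithmic depth even at $R=C$~\cite{splitstream,zhu}. With churn it pays for redundant links, which keep the data flowing between a departure and the reconstruction of the trees.

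Bojja Venkatakrishnan and Viswanath~\cite{source} studied this use of spare capacity. In their model any number of peers may leave at once, provided that each connected block of departing peers has size at most $K$. The immediate response is what we call \emph{bypass repair}: a link that pointed to a departed peer is extended to one of the peers it was feeding. A bypass mends a chain but saves only one branch of a fork, so their structure backs every fork with a redundant link. Forks are then expensive, chains are long, and the delay is $\log_2n+O(R/(C-R))$. They give a converse of the same order for structures that must preserve the full rate. They also introduce a \emph{tolerance} $\tau$, which lets the rate fall to $(1-\tau)R$ until the structure is rebuilt. Thinning the redundant links then multiplies the second term of the delay by $1-\tau$. Their converse does not cover $\tau>0$.

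In this work we ask whether tolerance can lower the \emph{order} of that term. Thinning protects one part of the stream at every fork and the other part at none. There is another way to spend the tolerance. In every substream one can leave a few forks unprotected on the way to each peer, and place them so that no permitted departure hits too many. We show that this is order optimal, and we determine exactly how many unprotected forks a given tolerance buys when $K=1$.

\subsection{Our Results}

All results concern the model of Section~\ref{sec:model}. Peers forward data without recoding and have at most $\Delta$ neighbors in the steady state. Tolerance refers to one round of departures from that state, followed by bypass repair. Throughout, $C/2\leq R\leq C$ and
\[
\Lambda=\min\left\{n,\frac{R}{C-R}\right\},\qquad \tau_j=1-\left(1-\frac1\Delta\right)^j ,
\]
with $\Lambda=n$ when $R=C$. Our first result is a construction.

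\begin{thm} \label{thm:upper}
Let $\Delta\geq5$, $K\geq1$ and $j\geq0$ be integers, and let $p=\min\{K/\Delta,\,1/\lfloor\Delta/4\rfloor\}$. For all $n$ and all $R\in[C/2,C]$ there is a scheme that has tolerance $1-(1-p)^j$ under bypass repair and steady state delay at most
\[
\log_{\Delta-3}n+c_1\Lambda^{1/(j+1)},
\]
where $c_1$ depends only on $\Delta$, $K$ and $j$. After the repair, the guaranteed part of the stream reaches each survivor within $(2K+1)\log_{\Delta-3}n+c_1\Lambda^{1/(j+1)}$ hops.
\end{thm}

For $K=1$, the main case in~\cite{source}, this tolerance is $\tau_j$. With ten neighbors per peer, for example, a transient loss of $10\%$ turns $R/(C-R)$ into its square root, and a loss of $19\%$ turns it into its cube root. Our second result shows that neither the exponents nor the thresholds $\tau_j$ can be improved.

\begin{thm} \label{thm:lower}
Let $\Delta\geq5$, $K\geq1$ and $j\geq0$ be integers, and let $0\leq\tau<\tau_{j+1}$. For all $n$ and all $R\in[C/2,C]$, every scheme that has tolerance $\tau$ under bypass repair has steady state delay at least
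\[
\log_{\Delta}n+c_2\Lambda^{1/(j+1)},
\]
where $c_2>0$ depends only on $\Delta$, $j$ and $\tau$. This remains true if the server applies an erasure code.
\end{thm}

For $K=1$ and fixed $\tau\in[\tau_j,\tau_{j+1})$, the optimal delay is therefore $\Theta(\log n+\Lambda^{1/(j+1)})$. In particular, linear growth in $R/(C-R)$ is necessary exactly when $\tau<1/\Delta$. The conclusion of~\cite{source} asks how coding affects the tradeoff. The last sentence of Theorem~\ref{thm:lower} shows that, for $K=1$ and bypass repair, coding at the server does not change its order.

The theorems describe the steady state and its response to one churn event. Unlike~\cite{source}, we do not give a protocol for arrivals or for restoring the steady state. The converse does not constrain repairs that go beyond bypassing, and we have not tried to optimize $c_1$ or $c_2$.

\subsection{Related Work}

\begin{table}[t]
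\normalsize
\renewcommand{\arraystretch}{1.2}
\centering
\begin{tabular}{|c|c|c|c|}
\hline
Tolerance & Achievable & Converse & Reference \\
\hline\hline
$\tau=0$ & $\Lambda$ & $\Lambda$ & \cite{source} \\ \hline
$0<\tau<1$ & $(1-\tau)R/(C-R)$ & none & \cite{source} \\ \hline
$\tau_j\leq\tau<\tau_{j+1}$ & $\Lambda^{1/(j+1)}$ & $\Lambda^{1/(j+1)}$ & Theorems~\ref{thm:upper} and~\ref{thm:lower} \\ \hline
\end{tabular}
\caption{Order of the delay term that is added to $\log n$, for $K=1$.}
\label{table:comparison}
\end{table}

The closest work is~\cite{source}, with which Table~\ref{table:comparison} gives a comparison. From it we take the departure model, the notion of tolerance, and the use of a cycle with chords in which every peer has a primary child. Balancing upload by changing the roles of peers across substreams goes back to multi-tree systems such as~\cite{splitstream,coopnet}. Rate and depth without failures are studied in~\cite{liu}, and distributed tree balancing in~\cite{zhu}. Kim and Srikant~\cite{kim1,kim2} stream over random cycles, out of which departing peers are spliced as in~\cite{lawsiu}. Their second paper attains full rate and logarithmic delay for almost all peers. These guarantees concern a random topology, and not departures chosen by an adversary who sees it. Independent spanning trees~\cite{itai} and the attack-resistant topologies of~\cite{brinkmeier} deal with a given total number of failures, whereas here a constant fraction of the peers may leave together. D\'an and Fodor~\cite{dan} analyze multi-tree systems with error correction under random losses.

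Several of our tools are borrowed. The power law between the depth of a tree and the number of costly branches on its paths is familiar from search problems~\cite{bentley}, and classifying children by subtree size follows~\cite{sleator}. The adversary in our converse colors greedily toward a sparse set of roots. This device appears in Lov\'asz's proof of Brooks' theorem~\cite{lovasz}, and a related one is used for measurable colorings in~\cite{conley}. For large blocks we use line graphs of graphs of large girth, which serve in~\cite{alon} to obstruct partitions into small components.

\section{System Model} \label{sec:model}

We use the flow model of~\cite{source} and make its repair step explicit. There is a set $V$ of $n$ peers and a server $S$ that never departs. All of them have upload capacity $C$, and from now on we normalize $C=1$. The \emph{overlay} is a simple undirected graph $G$ on $V$ of maximum degree at most $\Delta$. The server may be linked to any peers. Note that our $\Delta$ bounds all neighbors of a peer, while in~\cite{source} it bounds the upload links. We write $[k]=\{1,\ldots,k\}$ and take $0^0=1$.

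A \emph{scheme} consists of an overlay and of substream graphs $G_1,\ldots,G_m$ with positive rates $r_1,\ldots,r_m$ that sum to $R$. Each $G_i$ is a directed graph on $V\cup\{S\}$ in which every peer is reachable from $S$. Every arc either goes from $S$ to a peer or runs along a link of $G$. A peer may have several incoming arcs, which is how redundancy is expressed, and a link may be idle. The capacity constraint is
\begin{align}
\sum_{i=1}^m r_i\deg^+_{G_i}(v)\leq1\qquad\text{for all } v\in V\cup\{S\}. \label{eq:capacity}
\end{align}
The \emph{steady state delay} $D$ is the largest distance from $S$ to a peer in any $G_i$.

A set $F\subseteq V$ of departing peers is \emph{admissible} if each component of $G[F]$ has at most $K$ vertices. A \emph{bypass repair} treats every arc $(v,a)$ of every $G_i$ with $v\notin F$ and $a\in F$ as follows. The arc is either dropped or replaced by one arc $(v,w)$, where $w\notin F$ is the end of a directed path of $G_i$ that starts at $a$ and has all its other vertices in $F$. The peers in $F$ are then deleted. The choices may depend on the whole of $F$, and they preserve~\eqref{eq:capacity}. Bypass links are temporary and are not counted against $\Delta$. Those between peers span distance at most $K+1$ in $G$, so each peer has boundedly many.

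A survivor is \emph{served} in substream $i$ if it is reachable from $S$ in the repaired $G_i$. A scheme has \emph{tolerance} $\tau$ if every admissible $F$ has a repair after which each survivor is served in substreams of total rate at least $(1-\tau)R$. The thinned links of~\cite{source} fit this description once each substream is split into a part that has the redundant arcs and a part that does not.

For the converse we also allow \emph{coded schemes}. Here the server emits the substreams of an ideal erasure or multiple description code, so only the total rate that reaches a peer matters. The rates may sum to more than $R$, and $G_i$ need not reach every peer. The delay is the least $D$ such that each peer is within $D$ hops of $S$ in substreams of total rate at least $R$. Capacity, repair and tolerance are defined as before. Every scheme is in particular a coded scheme.

\section{Overview of the Structure} \label{sec:structure}

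Picture a path of about $L$ peers with a further path of about $L$ peers hanging from each of its vertices, and so on for $j$ generations. This comb has order $L^{j+1}$ peers and depth $O(L)$. If bypasses follow the paths, each peer depends on at most $j$ forks. Extra capacity is then needed only to feed the combs reliably, at a constant cost per comb, which suggests taking $L^{j+1}\approx\Lambda$.

Two difficulties remain. The forks on which a peer depends in different substreams must be placed so that few of them can depart together. Also, no peer may upload more than $R(1+O(L^{-j-1}))$, although a fraction of order $1/L$ of the peers fork in each substream. We handle both by putting the forks inside small dense graphs, in which a peer is a leaf exactly as often as it is a fork.

\textbf{Stations:} A \emph{station} is a graph $X$ with three distinct terminals, namely an input $h$, a ring output $x$ and a chord output $g$. It has a set $Q$ of \emph{pivots}, with $x\in Q$, and satisfies the following.

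\begin{ppt} \label{ppt:station}
(i) All degrees remain at most $\Delta$ when one external link is attached to each terminal.
(ii) For each $a\in Q$ there is a Hamiltonian path of $X$ from $h$ to $a$.
(iii) For each $a\in Q$ there is a spanning tree of $X$, directed away from $h$, such that after adding one external arc out of $x$ and one out of $g$, the vertex $a$ has out-degree two and every other vertex of $X$ has out-degree one.
(iv) An admissible set contains at most $p|Q|$ pivots.
\end{ppt}

If $p=\min\{K/\Delta,1\}$, let $Q$ be a clique on $\Delta$ vertices, four of which are named $e,e',x,g$. Add a vertex $h$ adjacent to $e$ and $e'$. Parts (i) and (iv) are immediate. For (ii), enter the clique at a vertex of $\{e,e'\}\setminus\{a\}$ and visit $a$ last. For (iii), enter in the same way, visit all of $Q\setminus\{x,g,a\}$ and then $a$, and join $a$ to each vertex of $\{x,g\}\setminus\{a\}$. This covers $K=1$. In the remaining case $p=1/\lfloor\Delta/4\rfloor$ and $\Delta\geq8$, and we use the station of Appendix~\ref{app:blocks}.

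\textbf{Parameters:} Put $\beta=\Delta-3$ and $u=2K+1+j(|X|+1)$, where $|X|$ is the number of vertices of a station. For an integer $L\geq1$ define
\[
w_0=L,\qquad w_k=L(w_{k-1}+2)\quad(k\in[j]),\qquad W(L)=w_j .
\]
Then $W(L)$ is increasing and $L^{j+1}\leq W(L)\leq3^jL^{j+1}$. We assume $n\geq3^ju$; smaller systems are treated in Section~\ref{sec:proof}. Let $L_0=\lceil(\beta\Lambda)^{1/(j+1)}\rceil$.
\begin{itemize}
\item[(a)] If $uW(L_0)\leq n$, take $L=L_0$ and $B=\lfloor n/(uW(L))\rfloor$.
\item[(b)] Otherwise take the largest $L$ with $uW(L)\leq n$, and $B=1$.
\end{itemize}
Write $W=W(L)$, $N=BW$ and $U=6^{j+1}u$. In both cases $L\leq L_0$ and $uN\leq n\leq UN$. In case (b) the last inequality follows from $n<uW(L+1)\leq u3^j(2L)^{j+1}$.

\textbf{Ring:} The peers are divided into $N$ \emph{segments}, indexed by $t\in\mathbb{Z}_N$. Segment $t$ consists of the following items, in this order:
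\begin{enumerate}
\item $K+1$ peers $y_0(t),\ldots,y_K(t)$;
\item for each $k=1,\ldots,j$, a copy of $X$ followed by a single peer, called the station and the \emph{junction} of class $k$;
\item zero or more padding peers;
\item $K$ peers $y_{-K}(t+1),\ldots,y_{-1}(t+1)$.
\end{enumerate}
Consecutive items are linked, with a station entered at $h$ and left at $x$. The last peer of each segment is linked to the first peer of the next. Thus $y_{-K}(t),\ldots,y_K(t)$ are consecutive on the ring. We choose the padding so that there are exactly $n$ peers and no segment has more than $U$.

\textbf{Chords:} For all $t$ and $k$, the terminal $g$ of the class $k$ station of segment $t$ is linked to the class $k$ junction of segment $t+w_{k-1}+1$.

\textbf{Express links:} For each \emph{offset} $\sigma\in\{0,\ldots,W-1\}$, arrange the $B$ segments $t\equiv\sigma\pmod W$ in a tree with root $\sigma$, at most $\beta$ children per node, and depth at most $\lceil\log_\beta B\rceil$. If $t'$ is a child of $t$, link $y_l(t)$ to $y_{-l}(t')$ for $l=0,\ldots,K$.

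This completes the overlay. A peer outside the stations has two ring links and at most $\beta+1$ others. Together with Property~\ref{ppt:station}(i), this shows that all degrees are at most $\Delta$.

\section{Algorithm} \label{sec:algorithm}

There is one substream for each tuple
\[
(\sigma,a_1,\ldots,a_j)\in\{0,\ldots,W-1\}\times Q^j ,
\]
and all substreams have the same rate. Their number is $O(\Lambda)$. We fix a tuple and describe how its substream is forwarded and repaired.

\subsection{Role Assignment}

Define words over the letters $\mathtt{o},\mathtt{f}_1,\mathtt{s}_1,\ldots,\mathtt{f}_j,\mathtt{s}_j$ by
\[
P_0=\mathtt{o}^L,\qquad P_k=(\mathtt{f}_k\,P_{k-1}\,\mathtt{s}_k)^L\quad(k\in[j]),
\]
where the exponent denotes repetition. The word $P_k$ has length $w_k$. Write $B$ copies of $P_j$ around the ring, one letter per segment, starting at segment $\sigma$. The class $k$ station of a segment \emph{forks} if the letter is $\mathtt{f}_k$, \emph{stops} if it is $\mathtt{s}_k$, and \emph{passes} otherwise. In each factor $\mathtt{f}_kP_{k-1}\mathtt{s}_k$, the chord of the class $k$ forking station ends at the junction just after the class $k$ stopping station.

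\subsection{Forwarding}

A forking station of class $k$ uses the tree of Property~\ref{ppt:station}(iii) with $a=a_k$. It sends from $x$ along the ring and from $g$ along its chord. A stopping station of class $k$ uses a Hamiltonian path from $h$ to $a_k$ and sends nothing out. A passing station uses a Hamiltonian path from $h$ to $x$ and continues along the ring. Every peer outside the stations sends to its successor on the ring. Finally, the server sends to $y_0(\sigma)$, and the express links of offset $\sigma$ are directed from parent segment to child segment.

With clique stations the construction need not rely on idle links. Every link of such a station lies on some Hamiltonian path from $h$. One may split each substream among all choices of the stopping paths, and nothing below is affected.

\subsection{Peer Departures}

The \emph{primary child} of a peer outside the stations is its ring successor. The primary child of a pivot at which a station forks is its child on the branch that uses the chord. A pivot at which a station stops has no child. Any other station peer has one child, which is primary. An arc to a primary child is called primary.

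An arc into a departed peer is extended along primary arcs to the first survivor, and is dropped if there is none. This is a bypass repair, and it can be carried out from addresses stored in advance.

\section{Proof of Theorem~\ref{thm:upper}} \label{sec:proof}

\begin{prop} \label{prop:capacity}
The substream graphs of Section~\ref{sec:algorithm} satisfy~\eqref{eq:capacity}.
\end{prop}
\begin{proof}
The load of a node is $R$ times its average out-degree over the substreams. The server always has out-degree one. A peer in a class $k$ station has out-degree two when the station forks at it, zero when the station stops at it, and one otherwise. As $\sigma$ varies, its segment occupies each position of $P_j$ once, and $P_j$ contains $\mathtt{f}_k$ and $\mathtt{s}_k$ equally often. The same pivot $a_k$ is used for forking and for stopping. Hence the load of a station peer is exactly $R$.

Any other peer has one outgoing ring arc. It has outgoing express arcs for at most one offset, and then at most $\beta$ of them. In case (b) there are no express links. In case (a) we have $n\geq W\geq\beta\Lambda>\Lambda$, so $\Lambda=R/(1-R)$. The load is then at most $R(1+\beta/W)\leq R(1+1/\Lambda)=1$.
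\end{proof}

\begin{prop} \label{prop:route}
Fix a substream, and let $v$ be a peer in the copy of $P_j$ that starts at segment $t$. There is a directed path from $y_0(t)$ to $v$ with at most $(j+1)(2L+2)U$ vertices, all of whose arcs are primary except for at most one for each class $k$. The exceptional arc of class $k$ can occur only if $v$ lies in a factor $\mathtt{f}_kP_{k-1}\mathtt{s}_k$. It then leaves the pivot $a_k$ of the class $k$ station in the first segment of that factor.
\end{prop}
\begin{proof}
For an occurrence of $P_k$, follow primary arcs from its first peer. For $k=0$ this path visits every peer of the $L$ segments. For $k\geq1$ it enters an $\mathtt{f}_k$ segment, passes through the forking pivot, takes the chord, and runs from the junction to the end of the matching $\mathtt{s}_k$ segment. It does this $L$ times. In both cases it reaches the last peer of the occurrence after meeting at most $2L$ segments. Call it the \emph{spine} of the occurrence.

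In a factor $\mathtt{f}_kP_{k-1}\mathtt{s}_k$, start at the non-primary child of the class $k$ forking pivot and follow primary arcs. This path covers the rest of the $\mathtt{f}_k$ segment, the spine of the enclosed $P_{k-1}$, and the $\mathtt{s}_k$ segment up to the stopping pivot. Call it a \emph{tooth} of class $k$. It has at most $(2L+2)U$ peers. By Property~\ref{ppt:station}(ii) and (iii), each peer of the two outer segments lies either on this tooth or on the spine of the surrounding $P_k$.

It follows that every peer of the copy of $P_j$ lies on its spine or on a tooth. Teeth of class $j$ hang from that spine, and teeth of class $k<j$ hang from teeth of class $k+1$. The required path follows the spine and then the nested teeth that lead to $v$. Its only non-primary arcs are those by which it enters a tooth.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If $n<3^ju$, send the whole stream along one path. This scheme has tolerance zero, and its delay is absorbed in $c_1$. Otherwise use the construction above, which is feasible by Proposition~\ref{prop:capacity}.

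In a substream of offset $\sigma$, the express arcs with $l=0$ lead from the server to every $y_0(t)$ with $t\equiv\sigma \pmod W$ in at most $1+\lceil\log_\beta B\rceil$ hops. By Proposition~\ref{prop:route},
\[
D\leq\log_\beta n+2+(j+1)(2L+2)U .
\]
Since $L\leq2(\beta\Lambda)^{1/(j+1)}$ and $\Lambda\geq1$, this is the stated delay.

Now let $F$ be admissible and let $v\notin F$. Call a walk from $S$ \emph{good} if it leaves departed peers only by primary arcs. If a good walk ends at $v$, erasing its departed vertices gives a walk in the repaired graph, so $v$ is served.

The server arc is a good walk to $y_0(\sigma)$. Suppose that a good walk reaches $y_0(t)$ and that $t'$ is a child of $t$. The $K+1$ peers $y_0(t),\ldots,y_K(t)$ are connected in $G$, so some $y_l(t)$ survives. Continue along the ring to $y_l(t)$, take the express arc to $y_{-l}(t')$, and continue along the ring to $y_0(t')$. The extended walk is good and has at most $2K+1$ new arcs. Thus the first peer of every copy of $P_j$ is reached by a good walk of length at most $1+(2K+1)\lceil\log_\beta B\rceil$.

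Append the path of Proposition~\ref{prop:route}. The result is good unless one of the at most $j$ pivots named there lies in $F$. For a fixed offset $\sigma$, the stations named there depend only on $v$, and there is at most one of each class. The coordinates $a_1,\ldots,a_j$ range independently over $Q$. By Property~\ref{ppt:station}(iv), the walk is good for at least a fraction $(1-p)^j$ of these tuples. This holds for each $\sigma$, which proves both the tolerance and the bound on the number of hops after repair.
\end{proof}

\section{Rate-Delay-Tolerance Tradeoff} \label{sec:tradeoff}

Before proving the converse, we record what the two theorems give together. Let $D^*$ be the least steady state delay of a scheme with tolerance $\tau$ under bypass repair. For $0<q<1$ put $J(q)=\lfloor\ln(1-\tau)/\ln(1-q)\rfloor$.

\begin{prop} \label{prop:tradeoff}
Fix $\Delta\geq5$, $K\geq1$ and $\tau\in[0,1)$. Uniformly in $n$ and $R\in[1/2,1]$,
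\[
D^*=\Omega\left(\log n+\Lambda^{1/(J(1/\Delta)+1)}\right).
\]
This order is attained if $K=1$. If $\Delta\geq8$, then for every $K$,
\[
D^*=O\left(\log n+\Lambda^{1/(J(1/\lfloor\Delta/4\rfloor)+1)}\right).
\]
\end{prop}
\begin{proof}
$J(q)$ is the integer $j$ for which $1-(1-q)^j\leq\tau<1-(1-q)^{j+1}$. Apply Theorem~\ref{thm:lower} with $j=J(1/\Delta)$. Apply Theorem~\ref{thm:upper} with the same $j$ if $K=1$, and with $j=J(1/\lfloor\Delta/4\rfloor)$ in general.
\end{proof}

Let $K=1$ and $\tau_j\leq\tau<\tau_{j+1}$. Logarithmic delay is then possible exactly when the gap to capacity satisfies $1-R=\Omega((\log n)^{-j-1})$. The bound in~\cite{source} needs a gap of order $1/\log n$ for every fixed $\tau<1$. At full rate the optimal delay is $\Theta(n^{1/(j+1)})$, so no fixed tolerance below one recovers the logarithmic delay of unprotected trees.

The block size has limited influence on the exponent. For fixed $\tau\in(0,1)$ and $\Delta\to\infty$, the two exponents in Proposition~\ref{prop:tradeoff} are asymptotic to $1/(\Delta\ln\frac1{1-\tau})$ and to four times this quantity, whatever the value of $K$.

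\section{Converse} \label{sec:converse}

The proof of Theorem~\ref{thm:lower} has three ingredients: a random departure set that is dense and has only short-range dependence, a limit on what any repair can rescue, and a count of the peers that depend on few forks. We state them here and prove them in Appendix~\ref{app:proofs}. Distances between peers, and balls around peers, refer to the overlay $G$.

\begin{prop} \label{prop:random}
For each $\eta\in(0,1)$ there is an integer $\rho=\rho(\Delta,\eta)$ such that every graph of maximum degree at most $\Delta$ has a random independent set $F$ with the following properties.
(i) $\Pr(v\in F)\leq1/\Delta$ for all $v$, and $\Pr(v\in F)\geq(1-\eta)/\Delta$ if the component of $v$ has more than $\rho$ vertices.
(ii) For vertices at pairwise distance greater than $\rho$, the events $\{v\in F\}$ are mutually independent.
\end{prop}

Consider a coded scheme. Delete from each $G_i$ the peers that are not reachable from $S$, and discard the substreams that reach no peer. This affects neither delay nor tolerance, because a walk from $S$ in a repaired graph comes from a walk in $G_i$.

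Call a peer of $G_i$ an \emph{anchor} if it has an arc from $S$ or has in-degree at least two. Each remaining peer of $G_i$ has a single incoming arc. These peers induce a forest, since a cycle among them could not be reached from $S$. Each tree is directed away from its root, and each root is a child of an anchor. Below, children, ancestors and depths refer to this forest, and a peer is not its own ancestor. Let $T(a)$ be the subtree rooted at $a$. If $a$ is an ancestor of $v$ and $c$ is the child of $a$ on the way to $v$, put $\lambda_v(a)=|T(c)|/|T(a)|$. For a departure set $F$, put
\[
\pi(v)=\prod_{\substack{a\in F\\ a\text{ an ancestor of }v}}\lambda_v(a).
\]
The next statement is an inequality of Kraft type.

\begin{prop} \label{prop:kraft}
If $F$ is independent in $G$, then after any bypass repair the served peers of the forest satisfy $\sum_v1/\pi(v)\leq n$. In particular, at most $\eta n$ of them have $\pi(v)\leq\eta$.
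\end{prop}

Fix $\eta\in(0,1)$ and positive integers $\rho$ and $M$. Let $b=\Delta^{\rho+1}$, which bounds the size of a ball of radius $\rho$. A child $c$ of $a$ is \emph{large} if $|T(c)|>\eta|T(a)|$, and $a$ is \emph{balanced} if it has at least two large children. An ancestor $a$ of $v$ is \emph{critical} for $v$ if $\lambda_v(a)\leq\eta$. A peer $v$ of the forest is of
\begin{itemize}
\item \emph{type I} if it has at least $M$ balanced ancestors;
\item \emph{type II} if it has $j+1$ critical ancestors that are at distance greater than $\rho$ from one another and from $v$.
\end{itemize}
A peer of the forest that has neither type is \emph{sheltered}.

\begin{prop} \label{prop:count}
For each integer $D\geq1$, every tree of the forest contains at most $AD^{j+1}$ sheltered peers of depth less than $D$, where $A=(j+1)\,b\,\Delta^{M+b(j+1)}$.
\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
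Let the coded scheme have delay $D\geq1$ and tolerance $\tau$. Put $\gamma=1-\tau-(1-1/\Delta)^{j+1}>0$. Choose $0<\eta\leq\gamma/16$ so small that $q=(1-\eta)/\Delta$ satisfies
\begin{align}
(1-q)^{j+1}\leq1-\tau-\gamma/2. \label{eq:gap}
\end{align}
Take $\rho$ and $F$ from Proposition~\ref{prop:random}, and choose $M$ with $(1-q\eta)^{M/b}\leq\eta^2$. The constants $\eta,\rho,M,A$ depend only on $\Delta$, $j$ and $\tau$.

\emph{Consequences of the capacity constraint.} Let $G_i$ have $n_i$ peers, $\alpha_i$ anchors and $e_i$ arcs, of which $s_i\geq1$ leave the server. Let $\ell_i$ be the number of peers of $V$ that are not within $D$ hops of $S$ in $G_i$. By~\eqref{eq:capacity} and the definition of delay,
\[
\sum_ir_i\leq\sum_ir_is_i\leq1,\qquad\sum_ir_ie_i\leq n+1,\qquad\sum_ir_in_i\geq\sum_ir_i(n-\ell_i)\geq nR .
\]
Every peer of $G_i$ has an incoming arc, so $\alpha_i\leq e_i-n_i+s_i$. Since $1-R\leq1/\Lambda$ and $\Lambda\leq n$, we obtain
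\begin{align}
\sum_ir_i\alpha_i\leq n(1-R)+2\leq\frac{3n}{\Lambda},\qquad\sum_ir_i\ell_i\leq n(1-R)\leq\frac n\Lambda. \label{eq:anchors}
\end{align}
Each component of $G$ must receive rate at least $R\geq1/2$ directly from the server. Hence $G$ has at most two components, and at most $2\rho$ peers lie in components of size at most $\rho$.

\emph{One substream.} Fix $i$, and let $v$ be a peer of its forest in a component of $G$ with more than $\rho$ vertices. The ancestors of $v$ lie in the same component, so each belongs to $F$ with probability at least $q$.

Suppose that $v$ has type I. Greedily choose at least $M/b$ of its balanced ancestors at pairwise distance greater than $\rho$. Each such ancestor $a$ has a large child off the path to $v$, so $\lambda_v(a)\leq1-\eta$. By independence, $\mathbb{E}\,\pi(v)\leq(1-q\eta)^{M/b}\leq\eta^2$. Markov's inequality gives $\Pr(\pi(v)>\eta)\leq\eta$.

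Suppose that $v$ has type II. If $\pi(v)>\eta$, none of its critical ancestors has departed. By independence,
\[
\Pr(v\notin F,\ \pi(v)>\eta)\leq(1-q)^{j+1}\Pr(v\notin F).
\]

An independent set is admissible for every $K$. For each outcome of $F$, fix a repair that attains tolerance $\tau$, and let $Z_i$ be the number of peers served in substream $i$. Let $\mu=\mathbb{E}(n-|F|)\geq n/2$. To bound $Z_i$, count as served all anchors, all peers beyond $D$ hops, all peers in components of size at most $\rho$, and all sheltered peers within $D$ hops. The forest has at most $\Delta\alpha_i$ trees. A peer within $D$ hops of $S$ has depth less than $D$ in its tree, because every path to it from $S$ contains all its ancestors. So Proposition~\ref{prop:count} bounds the last group by $\Delta\alpha_iAD^{j+1}$. Among the other served peers, at most $\eta n$ have $\pi(v)\leq\eta$ by Proposition~\ref{prop:kraft}. The rest are covered by the two estimates above. Therefore
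\begin{align}
\mathbb{E}Z_i\leq\alpha_i\left(1+\Delta AD^{j+1}\right)+\ell_i+2\rho+2\eta n+(1-q)^{j+1}\mu. \label{eq:served}
\end{align}

\emph{All substreams.} Tolerance $\tau$ implies $\sum_ir_iZ_i\geq(1-\tau)R(n-|F|)$, and hence
\[
\sum_ir_i\,\mathbb{E}Z_i\geq(1-\tau)R\mu\geq(1-\tau)\mu-\frac n\Lambda .
\]
Multiply~\eqref{eq:served} by $r_i$ and sum over $i$. Using $\sum_ir_i\leq1$, \eqref{eq:gap} and~\eqref{eq:anchors}, we get
\[
\frac\gamma2\,\mu\leq2\eta n+\left(5+2\rho+3\Delta AD^{j+1}\right)\frac n\Lambda .
\]
The left side is at least $\gamma n/4$, and $2\eta n\leq\gamma n/8$. As $D\geq1$, it follows that
\begin{align}
D\geq c_0\Lambda^{1/(j+1)},\qquad c_0=\left(\frac{\gamma}{8(5+2\rho+3\Delta A)}\right)^{1/(j+1)}. \label{eq:power}
\end{align}

\emph{The logarithmic term.} A ball of radius $D-1$ has at most $\frac{\Delta}{\Delta-2}(\Delta-1)^{D-1}$ peers, so $n-\ell_i$ is at most $s_i$ times this number. Summing with weights $r_i$ gives
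\[
\frac n2\leq nR\leq\frac{\Delta}{\Delta-2}(\Delta-1)^{D-1}.
\]
For $\Delta\geq5$ this yields $n\leq(\Delta-1)^D$. Put $\theta=\log_\Delta(\Delta-1)<1$. Then $\theta D\geq\log_\Delta n$, and by~\eqref{eq:power},
\[
D=\theta D+(1-\theta)D\geq\log_\Delta n+(1-\theta)c_0\Lambda^{1/(j+1)}. \qedhere
\]
\end{proof}

The proof uses the tolerance only after summing over the survivors. The same bound therefore holds if only their average rate is required to be at least $(1-\tau)R$.

\section{Conclusion}

For bypass repair, non-adjacent departures, $\Delta\geq5$ and $R\geq C/2$, we have determined the order of the optimal delay at every fixed tolerance below one. Each generation of unprotected forks multiplies the guaranteed rate by $1-1/\Delta$ and moves the exponent of $R/(C-R)$ from $1/(j+1)$ to $1/(j+2)$. Neither a centralized choice of bypasses nor coding at the server improves on this exchange. For blocks of size $K\geq2$ our bounds on the exponent do not coincide in general, and the exact thresholds remain open. It also remains to maintain the structure in a distributed way under repeated churn, and to find the tradeoff when peers may recode.

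\appendices

\section{Proofs} \label{app:proofs}

We begin with the departure set. Plain greedy coloring needs $\Delta+1$ colors, which would give the wrong thresholds. We save one color by leaving a sparse set of vertices uncolored.

\begin{proof}[Proof of Proposition~\ref{prop:random}]
Choose integers $k$ and $k'$ with $(1-\eta/3)^k\leq\eta/3$ and $k'\geq3\Delta/\eta$. Independently for each vertex, mark it with probability $\eta/3$ and give it a uniform label in $[k']$. Let $d(v)$ be the distance from $v$ to the nearest marked vertex. Call $v$ \emph{active} if $1\leq d(v)\leq k$ and its label differs from the labels of all its neighbors. If the component of $v$ has more than $k$ vertices, so does the ball of radius $k$ around $v$. In that case each of the three ways in which $v$ can fail to be active has probability at most $\eta/3$.

Color the active vertices in $kk'$ phases, ordered by decreasing $d(v)$ and then by label. Adjacent active vertices never share a phase. In its phase, a vertex chooses uniformly among the colors in $[\Delta]$ not yet used by its neighbors. Such a color exists, because the vertex has a neighbor with a smaller value of $d$, and that neighbor is still uncolored. Let $F$ be the set of vertices of color $1$. It is independent.

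Given the marks and labels, the law of the coloring is invariant under permutations of the colors. Hence $\Pr(v\in F)=\Pr(v\text{ is active})/\Delta$, which gives (i) for any $\rho\geq k$.

For (ii), let each vertex make its color choice with its own independent random variable. Whether a vertex is active, and its phase, are determined by the variables within distance $k$ of it. By induction on $t$, the color it has after $t$ phases, if any, is determined by the variables within distance $k+t$. Take $\rho=2(k+kk')$. Vertices at pairwise distance greater than $\rho$ then depend on disjoint sets of independent variables.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:kraft}]
Let $a\in F$ lie in the forest, and let $c$ be a child of $a$. Since $F$ is independent, $c$ survives and every bypass skips exactly one peer. The only arc of $G_i$ that enters $T(c)$ is $(a,c)$. So the repaired graph has an arc entering $T(c)$ only if an arc into $a$ has been extended to $c$. There is just one arc into $a$. Hence all served peers of $T(a)$ lie in the subtree of a single child.

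For any $a$ in the forest, let
\[
\Phi(a)=\sum_{\substack{v\in T(a)\\ v\text{ served}}}\ \prod_{\substack{a'\in F\cap T(a)\\ a'\text{ an ancestor of }v}}\frac1{\lambda_v(a')} .
\]
We show that $\Phi(a)\leq|T(a)|$ by induction from the leaves. If $a\notin F$, then $\Phi(a)\leq1+\sum_c\Phi(c)\leq|T(a)|$, where $c$ ranges over the children of $a$. If $a\in F$, then either $\Phi(a)=0$, or $\Phi(a)=\Phi(c)|T(a)|/|T(c)|\leq|T(a)|$ for the one child $c$ whose subtree contains served peers. Summing over the roots proves the inequality. Each served peer with $\pi(v)\leq\eta$ contributes at least $1/\eta$ to the sum, which gives the second statement.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:count}]
Fix a tree. Number the children of each vertex by elements of $[\Delta]$, and fix an order on the peers. We describe each sheltered peer $v$ of depth less than $D$ by a record from which it can be recovered.

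List the critical ancestors of $v$ from the root downward, followed by $v$ itself. Let $c_1$ be the first entry. Given $c_1,\ldots,c_{l-1}$, let $c_l$ be the first entry outside their balls of radius $\rho$. Stop at the first index $k$ for which the ball around $c_k$ contains $v$. This must happen, because $v$ is on the list. If $k\geq j+2$, then $c_1,\ldots,c_{j+1}$ show that $v$ has type II. Hence $k\leq j+1$. The record consists of the following.
\begin{enumerate}
\item The number $k$.
\item The sequence of child numbers taken by the path to $v$ at its balanced ancestors. There are fewer than $M$ of these, and we pad the sequence to length $M$.
\item For each $l\leq k$, the depth of $c_l$ and a table of $b$ entries in $[\Delta]$. If the $t$th peer of the ball around $c_l$ is an ancestor of $v$, entry $t$ is the child number taken there. The other entries are $1$.
\item The position of $v$ in the ball around $c_k$.
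\end{enumerate}
There are at most $(j+1)\Delta^M(D\Delta^b)^{j+1}b=AD^{j+1}$ records.

Suppose that $c_1,\ldots,c_{l-1}$ have been recovered, and walk down from the root as follows. At a balanced vertex, use the next entry of the sequence in item 2, reading from its beginning. At an unbalanced vertex in the ball around one of $c_1,\ldots,c_{l-1}$, use the table of that ball. At any other vertex, move to its large child.

This walk follows the path to $v$ as far as $c_l$. Indeed, by the choice of $c_l$, every critical ancestor above $c_l$ lies in one of the known balls. At a non-critical ancestor the path takes a large child, and an unbalanced vertex has at most one large child. The recorded depth now identifies $c_l$. Once $c_k$ is known, item 4 identifies $v$.
\end{proof}

\section{Larger Departure Blocks} \label{app:blocks}

A clique station gives no protection once $K\geq\Delta$. Here we construct, for $\Delta\geq8$ and any $K$, a station in which an admissible set contains at most a fraction $1/\lfloor\Delta/4\rfloor$ of the pivots.

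Let $d=2\lfloor\Delta/4\rfloor\geq4$. By a theorem of Erd\H{o}s and Sachs~\cite{erdos}, there are finite simple $d$-regular graphs of arbitrarily large girth. Let $H$ be a connected one of girth greater than $K$. The pivots are the edges of $H$, and two pivots are linked if they share an endpoint. This graph on $Q$ is regular of degree $2d-2\leq\Delta-2$. Since $d$ is even, $H$ has an Euler tour, which orders the pivots in a Hamiltonian cycle $q_1,\ldots,q_s$.

Add vertices $z_0,\ldots,z_s$, and link two of them if their indices differ by one or two. For each $k\in[s]$ these vertices have a Hamiltonian path $Y_k$ from $z_0$ to $z_k$. It visits $z_0,z_1,\ldots,z_{k-1}$, ascends through $z_{k+1},z_{k+3},\ldots$, and descends through $\ldots,z_{k+2},z_k$. Link $q_k$ to $z_k$ for each $k\in[s]$. Finally, add the input $h$, adjacent to $q_1$ and $z_0$, and set $x=q_s$ and $g=z_0$.

We verify the four parts of Property~\ref{ppt:station}.
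\begin{itemize}
\item[(i)] Including the external links, a pivot has at most two neighbors outside $Q$, and every other vertex has degree at most five.
\item[(ii)] Let $a=q_k$, and let $q_{k'}$ be its successor on the cycle. Go from $h$ to $z_0$, follow $Y_{k'}$, cross to $q_{k'}$, and go around the cycle to $q_k$.
\item[(iii)] Let $a=q_k$. Take the path $h,q_1,\ldots,q_s$, the arc from $q_k$ to $z_k$, and the reverse of $Y_k$.
\item[(iv)] The pivots in an admissible set contain no cycle of $H$, since the edges of a cycle form a connected set of more than $K$ pivots. They therefore form a forest in $H$, and their number is less than $|V(H)|=2|Q|/d=|Q|/\lfloor\Delta/4\rfloor$.
\end{itemize}
The size of this station depends only on $\Delta$ and $K$, so it enters Theorem~\ref{thm:upper} only through $c_1$.

\end{document}
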